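# Small Average Gradient Steps Shrink Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glasmachers stated that the round-robin stochastic average gradient (SAG) method with learning rate $\frac{2}{5Ln}$ converges linearly, with an explicit contraction of the optimality gap in every iteration. We give a simpler proof, which also yields a slightly better rate. The idea is to compare the error of the average gradient with the average gradient itself. An iteration replaces only one of its $n$ summands, so the steps cannot shrink quickly, and a single chain of inequalities closes the induction. The argument needs neither a Lyapunov function nor a lemma on delayed recursions, and the components need not be convex.

## 1 Introduction

The problem is to minimize a finite sum

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d.$$

Each gradient $g_i=\nabla f_i$ is $L$-Lipschitz, and $f$ is strongly convex with constant $\mu>0$. We write $g=\nabla f$ and $f^*=\min f$. Two textbook inequalities are needed:

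$$f(\theta')\le f(\theta)+\langle g(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2, \tag{1}$$

$$\|g(\theta)\|^2\ge 2\mu\,\big(f(\theta)-f^*\big). \tag{2}$$

The first follows by integrating $g$ along a segment. The second follows by minimizing both sides of $f(\theta')\ge f(\theta)+\langle g(\theta),\theta'-\theta\rangle+\frac\mu2\|\theta'-\theta\|^2$ over $\theta'$.

The SAG method [8] stores one gradient $y_i^{(t)}$ per component. We abbreviate $g^{(t)}=g(\theta^{(t)})$ and $g_i^{(t)}=g_i(\theta^{(t)})$. The round-robin version, also known as the incremental aggregated gradient method [2], starts here from an arbitrary $\theta^{(0)}$ with $y_i^{(0)}=g_i^{(0)}$ and $a^{(0)}=g^{(0)}$. Iteration $t\ge1$ sets

$$y_i^{(t)}=\begin{cases}g_i^{(t-1)}&\text{if } i\equiv t \pmod n,\\ y_i^{(t-1)}&\text{otherwise,}\end{cases}\qquad a^{(t)}=\frac1n\sum_{i=1}^n y_i^{(t)},\qquad \theta^{(t)}=\theta^{(t-1)}-\eta\,a^{(t)}.$$

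For $\eta=\frac{2}{5Ln}$, Theorem 1 of Glasmachers [4] gives the rate

$$\rho=1-\frac{2}{5n}\Big(1-\frac{9}{10n}\Big)\frac{\mu}{L}.$$

The proof there concludes with the strong form of this statement, namely that *every* iteration contracts $f-f^*$ by the factor $\rho$. It rests on the estimate $\|a^{(t)}-g^{(t-1)}\|\le\frac12\|g^{(t-1)}\|$. The induction behind that estimate converts past average gradients into past full gradients, and then transports those to the present time.

Other analyses of the method let the error of the stored gradients perturb the descent inequality, and absorb the perturbation over many iterations. This is done with lemmas on delayed recursions [1, 3, 5, 9] or, in the recent short proof of Zhu, Heath, and Mitra [10], with a Lyapunov function containing a weighted window of past steps. These techniques cover more general delays. They bound the error at time $t$ in terms of initial data, which does not imply that each iteration makes progress.

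We prove the strong form, following the plan of [4] to combine a relative error bound with the analysis of gradient descent. We borrow two further ideas. One is the standard expansion of the inner product in (1) into squared norms, as for example in [6]. The other is to control stale information through the ratio of consecutive step lengths, as Liu and Wright [7, Theorem 4.1] do in expectation for asynchronous coordinate descent. Our observation is that, for SAG, a single invariant gives both this ratio bound and the required error bound, and that the invariant does not involve the full gradient.

## 2 Analysis of round-robin SAG with small steps

**Theorem 1.** *Let $0<\eta\le\frac{2}{5Ln}$. Then for all $t\ge1$*

$$f(\theta^{(t)})-f^*\le(1-\eta\mu)\,\big(f(\theta^{(t-1)})-f^*\big).$$

*In particular, $\eta=\frac{2}{5Ln}$ gives the rate $1-\frac{2}{5n}\frac{\mu}{L}<\rho$.*

*Proof.* Write $a=a^{(t)}$ and $g=g^{(t-1)}$. Lemma 2 below and $\eta L\le\frac1n$ give $\|a-g\|^2\le(1-\eta L)\|a\|^2$. Hence, by (1),

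$$\begin{aligned}
f(\theta^{(t-1)})-f(\theta^{(t)})&\ge\eta\langle g,a\rangle-\frac{L\eta^2}{2}\|a\|^2\\
&=\frac\eta2\Big[\|g\|^2+(1-\eta L)\|a\|^2-\|a-g\|^2\Big]\;\ge\;\frac\eta2\|g\|^2.
\end{aligned}$$

Now apply (2). $\square$

It remains to show that the error of the update direction is no longer than the direction itself, with a small margin.

**Lemma 2.** *Let $0<\eta\le\frac{2}{5Ln}$. Then for all $t\ge1$*

$$\|a^{(t)}-g^{(t-1)}\|\le\Big(1-\frac1n\Big)\|a^{(t)}\|.$$

*Proof.* Let $\delta^{(s)}=\eta\|a^{(s)}\|$ be the length of step $s\ge1$, put $\delta^{(s)}=0$ for $s\le0$, and define

$$b^{(t)}=L\,\big(\delta^{(t-1)}+\dots+\delta^{(t-n)}\big).$$

Each $y_i^{(t-1)}$ was evaluated at an iterate at most $n$ steps before $\theta^{(t-1)}$. So each of the $n$ differences $g_i^{(t-1)}-y_i^{(t-1)}$ has norm at most $b^{(t)}$. The one with $i\equiv t \pmod n$ equals $n(a^{(t)}-a^{(t-1)})$, and the others sum to $n(g^{(t-1)}-a^{(t)})$. Therefore

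$$\|a^{(t-1)}\|\le\|a^{(t)}\|+\frac1n\,b^{(t)}\qquad\text{and}\qquad\|a^{(t)}-g^{(t-1)}\|\le\Big(1-\frac1n\Big)b^{(t)}. \tag{3}$$

It thus suffices to prove $b^{(t)}\le\|a^{(t)}\|$. We use induction, starting from $b^{(1)}=0$.

Put $q=1+\frac1n$. Since $q\le2$, $q^n<e<3$, and $k\mapsto q^k$ is convex, we have $q+\dots+q^n\le n\,\frac{q+q^n}{2}\le\frac{5n}{2}$.

Let $t\ge2$ and assume $b^{(s)}\le\|a^{(s)}\|$ for $1\le s<t$. The first part of (3) gives $\delta^{(s-1)}\le q\,\delta^{(s)}$ for all $s<t$ (for $s\le1$ the left side is zero). Consequently,

$$\Big(1+\frac1n\Big)b^{(t)}\;\le\;\eta L\,(q+\dots+q^n)\,\|a^{(t-1)}\|\;\le\;\|a^{(t-1)}\|\;\le\;\|a^{(t)}\|+\frac1n\,b^{(t)}.$$

Subtracting $\frac1n b^{(t)}$ completes the induction. $\square$

## 3 Discussion and Conclusion

The induction concerns one scalar sequence, the step lengths, and it never compares full gradients at different times. Convexity enters the analysis only through (2). The decrease of $\frac\eta2\|g^{(t-1)}\|^2$ per iteration therefore holds for arbitrary components with $L$-Lipschitz gradients, and Theorem 1 holds whenever $f$ also satisfies (2), the Polyak–Łojasiewicz inequality.

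The shortest alternative we know squares the second part of (3), applies the Cauchy–Schwarz inequality, and inserts the result into the descent inequality. The resulting delayed recursion is then solved by a weighted summation as in [1, Lemma 1], which again requires a bound on a geometric sum. That route reaches the same rate, so we do not claim the constant as an advance. However, it takes more steps and yields only $f(\theta^{(t)})-f^*\le(1-\eta\mu)^t\big(f(\theta^{(0)})-f^*\big)$, without the contraction in each iteration.

The stopping criterion emphasized in [4] is preserved. Lemma 2 gives $\|g^{(t-1)}\|\le2\|a^{(t)}\|$, so Theorem 1 and (2) provide the computable certificate

$$f(\theta^{(t)})-f^*\le\frac2\mu\,\|a^{(t)}\|^2.$$

Finally, the sharper error estimate of [4, Lemma 2] follows as well, although Theorem 1 does not need it. We record this because a factor $\frac32$ is dropped in the derivation of inequality (2) of [4], and with that factor restored the induction there does not close as written. Our induction shows that $\delta^{(t-k)}\le q^k\delta^{(t)}\le e^{k/n}\delta^{(t)}$. For $1\le k\le n$, step $t-k$ contributes to the error of at most $n-k$ of the vectors $y_i^{(t)}$. Since $(1-x)e^x$ decreases on $[0,1]$,

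$$\begin{aligned}
\|a^{(t)}-g^{(t-1)}\|&\le\frac{2}{5n}\sum_{k=1}^{n}\Big(1-\frac kn\Big)e^{k/n}\,\|a^{(t)}\|\le\frac25\int_0^1(1-x)e^x\,dx\cdot\|a^{(t)}\|\\
&=\frac25(e-2)\,\|a^{(t)}\|\le\frac13\|a^{(t)}\|.
\end{aligned}$$

Inserting $\|a^{(t)}\|\le\|g^{(t-1)}\|+\|a^{(t)}-g^{(t-1)}\|$ gives $\|a^{(t)}-g^{(t-1)}\|\le\frac12\|g^{(t-1)}\|$. Both the theorem and the lemma of [4] thus hold as stated.

## References

[1] A. Aytekin, H. R. Feyzmahdavian, and M. Johansson. Analysis and Implementation of an Asynchronous Optimization Algorithm for the Parameter Server. arXiv:1610.05507, 2016.

[2] D. Blatt, A. O. Hero, and H. Gauchman. A Convergent Incremental Gradient Method with a Constant Step Size. *SIAM Journal on Optimization*, 18(1):29–51, 2007.

[3] H. R. Feyzmahdavian and M. Johansson. Asynchronous Iterations in Optimization: New Sequence Results and Sharper Algorithmic Guarantees. arXiv:2109.04522, 2021.

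[4] T. Glasmachers. Small Stochastic Average Gradient Steps. In *NIPS Workshop on Optimizing the Optimizers*, 2016.

[5] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo. On the Convergence Rate of Incremental Aggregated Gradient Algorithms. *SIAM Journal on Optimization*, 27, 2017. arXiv:1506.02081.

[6] Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A Simple and Optimal Probabilistic Gradient Estimator for Nonconvex Optimization. In *International Conference on Machine Learning (ICML)*, 2021.

[7] J. Liu and S. J. Wright. Asynchronous Stochastic Coordinate Descent: Parallelism and Convergence Properties. *SIAM Journal on Optimization*, 25, 2015. arXiv:1403.3862.

[8] M. Schmidt, N. Le Roux, and F. Bach. Minimizing Finite Sums with the Stochastic Average Gradient. arXiv:1309.2388v2, 2016.

[9] N. D. Vanli, M. Gürbüzbalaban, and A. Ozdaglar. A Stronger Convergence Result on the Proximal Incremental Aggregated Gradient Method. arXiv:1611.08022, 2016.

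[10] F. Zhu, R. W. Heath Jr., and A. Mitra. A Short and Unified Convergence Analysis of the SAG, SAGA, and IAG Algorithms. arXiv:2602.05304, 2026.
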